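# Averaging Last: A Short Proof of the Corrected FedSNN Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedSNN trains a slimmable neural network on devices that hold different widths and run different numbers of local iterations. Its convergence theorem is false as printed, because the stated learning rates make the upper bound negative. We prove a corrected bound of the same form under the same four assumptions: smoothness, bounded gradients, bounded masking error and unbiased aggregation. The bound holds for every learning rate. Its initial-loss and masking terms are no larger than the printed ones with the sign repaired. Its constant term is different, and three one-dimensional examples show that this change is unavoidable. The proof needs no auxiliary lemma. One use of Jensen's inequality reduces an epoch to a single device, and expanding one square handles that device.

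**Index Terms**—*Federated learning, Slimmable neural network, Convergence analysis, Data and system heterogeneity*

## 1 Introduction

A slimmable neural network (SNN) contains nested sub-models, called widths, which share their parameters [2]. Xu *et al.* [1] proposed FedSNN to train such a network by federated learning (FL). Each device receives one width, faster devices take more steps, and the server averages each parameter over the devices that trained it. Theorem 1 of [1] bounds the average squared gradient norm by an initial-loss term, a constant term and a masking term.

A short proof of this theorem faces two difficulties. *1) Heterogeneous aggregation.* Different parts of the model are averaged over different devices with different weights. The closest analysis we know, by Zhou *et al.* [3], uses three lemmas and then two separate estimates, even with equal iteration counts. *2) Errors in the statement.* The printed denominator has the wrong sign, and after the sign is repaired the constant term can still be too small. The literal statement therefore has no proof, and what we prove is a corrected version.

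Our approach is to move the server's average outside the smoothness inequality before estimating anything. We then never have to bound the norm of an aggregated vector. The contributions are as follows.

- We give a short, self-contained proof of the corrected bound under the assumptions of [1] (Theorem 1). It allows stochastic gradients, adaptive widths, unequal iteration counts and any learning rate.
- We deduce the bound of [1] with only the sign and the constant term changed, and give three conditions that together preserve the constant term as well (Corollary 1). We also cover the narrower widths (Corollary 2).
- We show that none of the three conditions can be dropped (Proposition 1).

Section 2 recalls the algorithm and the printed bound. Section 3 contains the proof, and Section 4 the examples. Section 5 discusses related work, and Section 6 concludes.

## 2 Background and Motivation

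### 2.1 Background on FedSNN

There are $N$ devices with local losses $f_n:\mathbb R^d\to\mathbb R$. The global loss $f\ge0$ is a convex combination of them. The widths are binary masks $\mathbf 0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_M=\mathbf 1$. Region $m$ of a vector $v$ is $[v]_m=v\odot(\Gamma_m-\Gamma_{m-1})$, so $\|v\|^2=\sum_m\|[v]_m\|^2$. Training starts from a fixed $w^0$, and epoch $k$ has three phases.

*1) Model distribution.* Device $n$ is assigned a mask $\Gamma_n^k\in\{\Gamma_1,\dots,\Gamma_M\}$ and an iteration count $\tau_n$ with $1\le\bar\tau\le\tau_n\le\hat\tau$. The set $\mathcal N_m$ of devices holding region $m$ has at least $\alpha\ge1$ members. The assignment may depend on the entire past, and we mostly suppress its index $k$.

*2) Local training.* Device $n$ computes
$$
w_n^0=w^k\odot\Gamma_n^k,\qquad w_n^{t+1}=w_n^t-\eta\,g_n^t\odot\Gamma_n^k\quad(0\le t<\tau_n).
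$$
Here $g_n^t$ is the gradient on a fresh mini-batch, with conditional mean $\nabla f_n(w_n^t)$.

*3) Model aggregation.* The server averages region $m$ with weights $a_{n,m}=\tau_n/\sum_{n'\in\mathcal N_m}\tau_{n'}$ for $n\in\mathcal N_m$, and $a_{n,m}=0$ otherwise. Thus
$$
[w^{k+1}]_m=[w^k]_m-\eta\sum_n a_{n,m}\sum_{t<\tau_n}[g_n^t]_m. \tag{1}
$$
The weights satisfy
$$
\sum_n a_{n,m}=1,\qquad 0\le a_{n,m}\le\frac{\rho}{N},\qquad\text{where }\rho=\frac{N\hat\tau}{\alpha\bar\tau}\ge1. \tag{2}
$$

### 2.2 The Printed Bound

Let $\mathcal B(C_0,C_1,C_2)$ denote the assertion that, for all $K\ge1$,
$$
S_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(w^k)\|^2\le\frac{f(w^0)}{KC_0}+\frac{C_1}{C_0}+\frac{C_2\delta^2}{KC_0}\sum_{k=0}^{K-1}\mathbb E\|w^k\|^2 .
$$
Under Assumption 1 below, which introduces $L$, $\varsigma$ and $\delta$, Theorem 1 of [1] asserts $\mathcal B(Q_0,Q_1,Q_2)$ for $\eta<\bar\tau/(4\hat\tau^2)$. Its constants are
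$$
Q_0=2\eta^2\hat\tau^2-\frac{\eta\bar\tau}2,\qquad
Q_1=\lambda\eta^2\hat\tau\Big(\frac1{2\bar\tau}+\eta L\varsigma^2\Big),\qquad
Q_2=\lambda\Big(\frac1{\bar\tau}+2\eta L\Big),
$$
where $\lambda=\eta N^2L^2\hat\tau^4/(\alpha^2\bar\tau^2)=\rho^2\eta L^2\hat\tau^2$.

For $\eta>0$, the learning-rate condition says exactly that $Q_0<0$. The right-hand side is then negative, while $S_K\ge0$. The natural repair replaces $Q_0$ by $|Q_0|$, and we compare our result with that version.

The version of [1] available to us omits its appendix and does not define $\hat\tau$ and $\bar\tau$. We read them as the upper and lower bounds on $\tau_n$, which agrees with the form of $\lambda$. The sign error, and the failure of the repaired bound in Proposition 1(a,b), persist if they denote any other fixed positive constants.

## 3 Theoretical Analysis

### 3.1 Assumptions and Main Result

**Assumption 1** ([1]). There are constants $L,\varsigma>0$ and $\delta\in[0,1)$ such that the following hold in every epoch.

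1) *Smoothness.* Each $\nabla f_n$ is $L$-Lipschitz.

2) *Bounded gradients.* Every stochastic gradient has norm at most $\varsigma$.

3) *Masking error.* $\|w^k-w^k\odot\Gamma_m\|\le\delta\|w^k\|$ for $1\le m\le M$.

4) *Unbiased aggregation.* $\sum_n a_{n,m}[\nabla f_n(w^k)]_m=[\nabla f(w^k)]_m$ for $1\le m\le M$.

In [1], items 3 and 4 are imposed at all $w$, but we need them only at the iterates. Item 4 is written there with an expectation, which we have taken over the mini-batches. Section 3.3 also treats an expectation over the assignment.

Let $\sigma^2$ bound the conditional variance of every $g_n^t$, and let $\zeta$ bound every $\|\nabla f_n(w)-\nabla f(w)\|$. These are not further assumptions, since $\sigma=\varsigma$ and $\zeta=2\varsigma$ always work.

**Theorem 1.** *Under Assumption 1, $\mathcal B(R_0,R_1,R_2)$ holds for every $\eta>0$, where*
$$
R_0=\frac{\eta\bar\tau}2,\qquad
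R_1=\rho\Big(\frac{2\eta^3L^2\hat\tau^4\varsigma^2}{\bar\tau}+\eta^2L\hat\tau\sigma^2+\frac{2\eta(\hat\tau-\bar\tau)^2\zeta^2}{\bar\tau}\Big),\qquad
R_2=\frac{\rho\eta L^2\hat\tau^2}{\bar\tau}.
$$

*Proof.* If $2\eta L\hat\tau>1$, then $S_K\le\varsigma^2\le R_1/R_0$ and we are done. So assume $2\eta L\hat\tau\le1$. Fix an epoch, and put $w=w^k$ and $G=\nabla f(w)$. Let $\mathbb E_k$ condition on the past and on this epoch's assignment.

**Reduction to one device.** Put $s_n=\sum_{t<\tau_n}g_n^t-\bar\tau(\nabla f_n(w)-G)$. By item 4, the subtracted terms average to zero in each region. Hence (1) reads $[w^{k+1}-w]_m=-\eta\sum_na_{n,m}[s_n]_m$. Smoothness gives $f(w+v)\le f(w)+\langle G,v\rangle+\frac L2\|v\|^2$, so Jensen's inequality in each region yields
$$
f(w^{k+1})-f(w)\le\sum_{m,n}a_{n,m}\Big(-\eta\langle[G]_m,[s_n]_m\rangle+\frac{L\eta^2}2\|[s_n]_m\|^2\Big). \tag{3}
$$

**One device.** Write $s_n=\tau_nG+e_n+z_n$, where
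$$
e_n=\sum_{t<\tau_n}\big(\nabla f_n(w_n^t)-\nabla f_n(w)\big)+(\tau_n-\bar\tau)\big(\nabla f_n(w)-G\big),\qquad
z_n=\sum_{t<\tau_n}\big(g_n^t-\nabla f_n(w_n^t)\big).
$$
Items 2 and 3 give $\|w_n^t-w\|\le\delta\|w\|+\eta\hat\tau\varsigma$. The summands of $z_n$ are martingale differences and hence are orthogonal. Therefore
$$
\|e_n\|\le L\hat\tau\delta\|w\|+\eta L\hat\tau^2\varsigma+(\hat\tau-\bar\tau)\zeta,\qquad
\mathbb E_kz_n=0,\qquad\mathbb E_k\|z_n\|^2\le\hat\tau\sigma^2. \tag{4}
$$
Since $L\eta\le1/(2\tau_n)$,
$$
\frac{L\eta^2}2\|[s_n]_m\|^2\le\frac{\eta}{2\tau_n}\|[\tau_nG+e_n]_m\|^2+L\eta^2\|[z_n]_m\|^2 .
$$
When we expand the square, the two terms in $\langle[G]_m,[e_n]_m\rangle$ cancel. The bracket in (3) is thus at most
$$
-\frac{\eta\tau_n}2\|[G]_m\|^2-\eta\langle[G]_m,[z_n]_m\rangle+\frac{\eta}{2\tau_n}\|[e_n]_m\|^2+L\eta^2\|[z_n]_m\|^2. \tag{5}
$$

**Averaging.** Insert (5) into (3) and use $\tau_n\ge\bar\tau$. Apply $\sum_na_{n,m}=1$ to the first term and $a_{n,m}\le\rho/N$ to the last two. The second term has mean zero, so
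$$
\begin{aligned}
\mathbb E_kf(w^{k+1})-f(w)&\le-R_0\|G\|^2+\frac\rho N\sum_n\mathbb E_k\Big(\frac{\eta}{2\bar\tau}\|e_n\|^2+L\eta^2\|z_n\|^2\Big)\\
&\le-R_0\|G\|^2+R_1+R_2\delta^2\|w\|^2 .
\end{aligned}
$$
The last line uses (4) and $(x+y+z)^2\le2x^2+4y^2+4z^2$. Take expectations, sum over $k<K$, use $f(w^K)\ge0$, and divide by $KR_0$. ∎

### 3.2 The Printed Constants and the Narrower Widths

**Corollary 1.** *Suppose Assumption 1 holds and $0<\eta<\bar\tau/(4\hat\tau^2)$. Then $\mathcal B(|Q_0|,R_1,Q_2)$ holds, even with $Q_2/\rho$ in place of $Q_2$. Moreover, $\mathcal B(|Q_0|,Q_1,Q_2)$ holds if*
$$
\sigma=0,\qquad(\hat\tau-\bar\tau)\zeta=0,\qquad4\hat\tau\varsigma^2\le\rho. \tag{6}
$$

*Proof.* We have $0<|Q_0|<R_0$ and $Q_2\ge\lambda/\bar\tau=\rho R_2$. Under (6), we also have $R_1\le\rho^2\eta^3L^2\hat\tau^3/(2\bar\tau)\le Q_1$. ∎

**Corollary 2.** *Suppose Assumption 1 holds and $\eta>0$. For any width $m$, the sub-models $u^k=w^k\odot\Gamma_m$ satisfy*
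$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(u^k)\|^2\le\frac{2f(w^0)}{KR_0}+\frac{2R_1}{R_0}+\Big(\frac{R_2}{R_0}+L^2\Big)\frac{2\delta^2}{(1-\delta^2)K}\sum_{k=0}^{K-1}\mathbb E\|u^k\|^2 .
$$

*Proof.* Items 1 and 3 give $\|\nabla f(u^k)\|^2\le2\|\nabla f(w^k)\|^2+2L^2\delta^2\|w^k\|^2$. Apply Theorem 1, and then use $\|u^k\|^2=\|w^k\|^2-\|w^k-u^k\|^2\ge(1-\delta^2)\|w^k\|^2$. ∎

### 3.3 Observations

1) *Convergence rate.* Suppose $(\hat\tau-\bar\tau)\zeta=0$, as happens with a common iteration count or identical local losses. With the other parameters fixed, $\eta=K^{-1/2}$ makes the first two terms of the bound $O(K^{-1/2})$. If also $\sigma=0$, then $\eta=K^{-1/3}$ makes them $O(K^{-2/3})$. The masking term remains in both cases.

2) *Effect of multiple widths.* Theorem 1 also holds with $M$ in place of $\rho$. In the averaging step, take expectations first, bound each $\|[e_n]_m\|$ and $\|[z_n]_m\|$ by the full norm, and use $\sum_{m,n}a_{n,m}=M$. The experiments in [1] have $M\le4$.

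3) *Random assignments.* Suppose item 4 holds only in expectation over a random assignment, given the past. Let $\mathbb E_k$ condition on the past alone, and add $\bar\tau(\nabla f_n(w)-G)$ to both $s_n$ and $z_n$. Inequality (3) now follows directly from (1), and (5) is unchanged. The vector $\sum_na_{n,m}[z_n]_m$ still has mean zero, and $\mathbb E_k\|z_n\|^2\le\hat\tau\sigma^2+\bar\tau^2\zeta^2$. Theorem 1 therefore holds with $\rho\eta^2L\bar\tau^2\zeta^2$ added to $R_1$.

## 4 Evaluation of the Constant Term

This section shows why $Q_1$ must be replaced. The proof of Theorem 1 does not depend on it.

**Proposition 1.** *Fix $\varsigma>0$ and put $r=\varsigma/4$. There are instances of Assumption 1 with $d=M=L=1$, $\delta=0$ and $\alpha=N$ that behave as follows for small $\eta$ and a suitable $w^0$.*

*(a) Gradient noise: $\hat\tau=\bar\tau=1$ and $\lim_KS_K=r^2\eta/(2-\eta)$.*

*(b) Unequal iteration counts: $\sigma=0$, $\bar\tau=1$, $\hat\tau=3$ and $\lim_KS_K=r^2/49+O(\eta)$.*

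*(c) Local drift: $\sigma=0$, $\hat\tau=\bar\tau=\tau$ for any fixed integer $\tau\ge2$, and $\lim_KS_K=r^2(\tau-1)^2\eta^2/64+O(\eta^3)$.*

*Consequently, $\mathcal B(|Q_0|,Q_1,Q_2)$ can fail if any one of the conditions in (6) is dropped.*

*Proof.* Define $H$ by $H(0)=0$ and $H'(x)=\max\{-2r,\min\{x,2r\}\}$. For $|c|\le2$, put
$$
\phi_c(x)=H(x)-crx+c^2r^2/2 .
$$
This function is convex and equals $(x-cr)^2/2$ on $I=[-2r,2r]$, so it is nonnegative. Its derivative is $1$-Lipschitz and bounded by $4r=\varsigma$. We take $\eta\le1$, so gradient steps stay in $I$. In each example $f=\frac1N\sum_nf_n$.

(a) One device has two samples, with losses $\phi_1$ and $\phi_{-1}$, and draws one uniformly at each step. Then $f'(x)=x$ on $I$. From $w^0=0$ we get $w^{k+1}=(1-\eta)w^k\pm\eta r$ with independent fair signs. Hence $\mathbb E(w^k)^2\to r^2\eta/(2-\eta)$.

For (b) and (c), we use exact gradients of $f_n=\kappa_n\phi_{c_n}$ with $0<\kappa_n\le1$. Put $\theta_n=1-(1-\eta\kappa_n)^{\tau_n}$. An epoch sends $x\in I$ to $x-\sum_na_{n,1}\theta_n(x-c_nr)$. We start at its fixed point
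$$
w^0=r\,\frac{\sum_n\tau_n\theta_nc_n}{\sum_n\tau_n\theta_n}\in I,
$$
so that $S_K=f'(w^0)^2$ for every $K$.

(b) Take three devices with $\kappa_n=1$, $(c_n)=(1,-2,1)$ and $(\tau_n)=(1,2,3)$. Since $\sum_nc_n=\sum_n\tau_nc_n=0$, we have $f'=H'$, and item 4 holds at every point. From $\theta_n=\eta\tau_n+O(\eta^2)$ we get $w^0=r/7+O(\eta)$.

(c) Take two devices with $(\kappa_n)=(1,\frac12)$, $(c_n)=(-1,2)$ and $\tau_1=\tau_2=\tau$. Item 4 holds at every point, and $f'=\frac34H'$. The binomial expansion gives
$$
2\theta_2-\theta_1=\tfrac14\tau(\tau-1)\eta^2+O(\eta^3),\qquad\theta_1+\theta_2=\tfrac32\tau\eta+O(\eta^2).
$$
Hence $f'(w^0)=r(\tau-1)\eta/8+O(\eta^2)$.

Finally, since $\delta=0$, the assertion $\mathcal B(|Q_0|,Q_1,Q_2)$ would imply $\lim_KS_K\le Q_1/|Q_0|=O(\eta^2)$. This contradicts (a) and (b) for small $\eta$. With $\varsigma=1/2$, these examples violate only the first and only the second condition in (6), respectively. In (c), the first two conditions hold and $Q_1/|Q_0|=\tau\eta^2+O(\eta^3)$. The assertion then fails for small $\eta$ whenever $\varsigma^2(\tau-1)^2>1024\,\tau$. ∎

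The three parts of $R_1/R_0$ have orders $\eta^2$, $\eta$ and $1$ in the learning rate. Examples (c), (a) and (b), respectively, attain these orders.

## 5 Related Works

**FL with Heterogeneous Sub-models.** The closest work is that of Zhou *et al.* [3], which already has the regions, the minimum coverage $\alpha$ and a masking term proportional to $\delta^2\|w^k\|^2$. Their three lemmas bound the displacement of the local models, the aggregated gradient error and the aggregated noise. The last has separate cases for iid and non-iid data. They then estimate the linear and quadratic terms of the smoothness inequality separately.

Our proof keeps the displacement estimate, in one line. Inequality (3) removes the need for the two aggregation lemmas and the case distinction, and (5) treats the linear and quadratic terms together. Unequal iteration counts cause no extra work, because each device uses its own $\tau_n$ in (5). The price is that we ignore cancellation of noise between devices: for iid data, the noise term in [3] has the factor $N/\alpha^2$, where ours has $N/\alpha$. Wu *et al.* [4] and Deng *et al.* [5] analyze other sub-model schemes under different assumptions.

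**Biased and Local SGD.** The individual ingredients of our proof are standard, and the simplification lies in their order. The cancellation in (5) is the usual descent argument for biased gradients, as in Ajalloeian and Stich [6]. Mohtashami *et al.* [7] applied those techniques to masked training. Controlling local displacement through bounded gradients is common in local SGD [8]. Using convexity to justify an average of local updates is familiar from CoCoA [9]. The term subtracted in $s_n$ has the form of the control variate in SCAFFOLD [10], although here it appears only in the analysis.

**Bias of Federated Averaging.** The effects in Section 4 are known. Example (a) is the stationary variance of constant-step SGD. Example (b) adapts the objective inconsistency of Wang *et al.* [11] to the weights and assumptions of FedSNN. Example (c) is an instance of client drift [10], for which Mangold *et al.* [12] give general expansions.

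## 6 Conclusion

Under the assumptions of [1], the corrected FedSNN bound follows from Jensen's inequality and a calculation for one device, and it holds for every learning rate. The printed theorem needs two changes: the sign of $Q_0$ must be reversed, and $Q_1$ must be replaced by a constant that accounts for local drift, gradient noise and unequal iteration counts.

## References

[1] Y. Xu, Y. Liao, H. Xu, Z. Wang, L. Wang, J. Liu, and C. Qian, "FedSNN: Training slimmable neural network with federated learning in edge computing," manuscript version.

[2] J. Yu, L. Yang, N. Xu, J. Yang, and T. S. Huang, "Slimmable neural networks," in *ICLR*, 2019.

[3] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *NeurIPS*, 2023, arXiv:2310.08670. See also their earlier arXiv:2201.11803.

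[4] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, and J. Gao, "FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction," arXiv:2407.19389, 2024.

[5] Y. Deng, F. Qiao, and M. Mahdavi, "On the convergence and stability of distributed sub-model training," arXiv:2511.06132, 2025.

[6] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[7] A. Mohtashami, M. Jaggi, and S. U. Stich, "Masked training of neural networks with partial gradients," in *AISTATS*, 2022, arXiv:2106.08895.

[8] S. U. Stich, "Local SGD converges fast and communicates little," in *ICLR*, 2019.

[9] M. Jaggi, V. Smith, M. Takáč, J. Terhorst, S. Krishnan, T. Hofmann, and M. I. Jordan, "Communication-efficient distributed dual coordinate ascent," in *NIPS*, 2014.

[10] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *ICML*, 2020, arXiv:1910.06378.

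[11] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *NeurIPS*, 2020, arXiv:2007.07481.

[12] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson-Romberg," arXiv:2412.01389, 2024.
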